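# Minimax detection of many individually undetectable change points in arbitrarily sparse network sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $T$ independent inhomogeneous random graphs on $n$ vertices with edge probabilities at most $\rho$. We test stationarity against the presence of at least $K$ change points, which are at least $\kappa$ snapshots apart and each have spectral norm at least $s$. Put $d=n\rho$ and $m=\kappa K^2/T$. Bhattacharyya, Chatterjee and Mukherjee identified $\sqrt{d/\kappa}$ as the detectability threshold when $K$ is unrestricted. We determine how far it can be lowered when there are many change points. If $m\le1$, no test goes below the order $\min\{d,\sqrt{d/\kappa}\}$. If $m\ge1$ and $\rho,\kappa$ are known, the minimax threshold is
$$\min\Big\{d,\ \sqrt{d/\kappa}\;m^{-1/4}\Big\}\quad(\kappa\ge2),\qquad \min\Big\{d,\ \inf_{k\ge2}\max\big(\sqrt d\,m^{-1/(4k)},\ \rho n^{1/2+1/(2k)}\big)\Big\}\quad(\kappa=1),$$
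up to constants that depend only on the error level. For $\kappa=1$ the threshold is a staircase with an unbounded number of phase transitions. Its slopes $m^{-1/8},m^{-1/12},m^{-1/16},\dots$ are separated by plateaus on which additional change points do not help. The lower bound rests on a bounded random matrix whose bulk spectrum is deformed to conceal a large spike.

## 1. Introduction

Sequences of networks on a fixed vertex set arise from contact, communication and brain imaging data [13]. The first question about such a sequence is usually whether its distribution stays the same. We study the offline version of this question, in which the whole sequence is available.

Several minimax results are known. Wang, Yu and Rinaldo [20] study localization of changes measured in Frobenius norm. Enikeeva and Klopp [8] find the spectral norm detection rate for one change, up to logarithms. Fan, Liu, Lv and Sun [9] treat a sparse, low-rank change. Ghoshdastidar, Gutzeit, Carpentier and von Luxburg [11] study the two-sample problem, and show that one graph per population behaves differently from two.

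Our starting point is the paper of Bhattacharyya, Chatterjee and Mukherjee [4]. It measures changes in spectral norm and allows any sparsity and any number of change points. It identifies $\sqrt{d/\kappa}$ as the detectability threshold and $\kappa d\to\infty$ as the condition for consistency. Its lower bound uses a single change point. Its algorithms need $\kappa\ge3$ and inspect one window at a time.

When changes are numerous, a test can pool their evidence. We determine the gain from pooling. The difficult case is that of the shortest separation, where no mean matrix need be observed twice.

### 1.1. Problem Description

Let $\mathbb S_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,\rho]$. Here $n\ge2$ and $0<\rho\le1$, and we put $d=n\rho$. We observe adjacency matrices $A^{(1)},\dots,A^{(T)}$ with mean $\mathbf P=(P^{(1)},\dots,P^{(T)})\in\mathbb S_n^T$. The entries $A^{(t)}_{ij}$, for $i<j$ and $t\le T$, are independent Bernoulli variables.

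Put $\Delta_t=P^{(t+1)}-P^{(t)}$. The change points are the times $t$ with $\Delta_t\neq0$. As in [4], we use three quantities:

- $\mathcal K(\mathbf P)$ is the number of change points.
- The *cushion* $\mathfrak g(\mathbf P)$ is the length of the shortest stationary segment.
- The *signal* $\mathfrak S(\mathbf P)$ is the least spectral norm $\|\Delta_t\|$ over the change points.

Fix integers $K,\kappa\ge1$ with $(K+1)\kappa\le T$. For $s>0$, the hypotheses are
$$\mathbb X=\{\mathbf P:\mathcal K(\mathbf P)=0\},\qquad \mathbb Y(s)=\{\mathbf P:\mathcal K(\mathbf P)\ge K,\ \mathfrak g(\mathbf P)\ge\kappa,\ \mathfrak S(\mathbf P)\ge s\}.$$
The risk of a test $\Phi$ is
$$\Pi(\Phi;s)=\sup_{\mathbb X}\mathbb P(\Phi=1)+\sup_{\mathbb Y(s)}\mathbb P(\Phi=0).$$
The set $\mathbb Y(s)$ is empty for $s\ge d$, and the second term is then zero.

### 1.2. Our results

Let $m=\kappa K^2/T$, and define
$$\Psi_\kappa(m)=\begin{cases}\min\big\{d,\ \sqrt{d/\kappa}\;m^{-1/4}\big\},&\kappa\ge2,\\[2pt] \min\big\{d,\ \inf_{k\ge2}\max\big(\sqrt d\,m^{-1/(4k)},\ \rho n^{1/2+1/(2k)}\big)\big\},&\kappa=1.\end{cases}$$
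Theorem 3.5 shows that $\Psi_\kappa(m)$ is the minimax threshold whenever $m\ge1$. It is non-asymptotic, and its constants do not depend on $n,\rho,T,K$ or $\kappa$. It has three consequences.

- **The threshold of [4] can be lowered only when $K\gg\sqrt{T/\kappa}$.** For $m\le1$, every test fails below a constant times $\min\{d,\sqrt{d/\kappa}\}$. We do not claim a matching upper bound for $m<1$.

- **With many change points, consistent detection does not require $\kappa d\to\infty$.** Let $m\ge1$ and $s=d/2$. For $\kappa\ge2$ it suffices that $m(\kappa d)^2\to\infty$. For $\kappa=1$ it suffices that $md^4\to\infty$ and $n\to\infty$.

- **For $\kappa=1$ the threshold is a staircase.** For example, $d=1$ gives the following values, which continue towards $n^{-1/2}$.

| Range of $m$ | $[1,n^2]$ | $[n^2,n^3]$ | $[n^3,n^4]$ | $[n^4,n^{16/3}]$ | $[n^{16/3},n^6]$ |
|---|---|---|---|---|---|
| $\Psi_1(m)$ | $m^{-1/8}$ | $n^{-1/4}$ | $m^{-1/12}$ | $n^{-1/3}$ | $m^{-1/16}$ |

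The staircase has a simple explanation. A statistic of degree $2k$ sees a change once $s^{2k}$ exceeds $n(\rho\sqrt n)^{2k}$, which is the contribution of the bulk spectrum to a trace of that degree. Pooling such statistics gains a factor $m^{-1/(4k)}$. The main work is to prove that nothing does better. For this we construct, in Theorem 3.1, a bounded random matrix of large norm whose low-degree moments vanish and whose moments of *every* higher degree are controlled.

Several ingredients have precedents. The transition at $K=\sqrt{T/\kappa}$ is the familiar one from sparse signal detection [3]. Algorithm 1 is a moving-window form of the split-sample statistic of [11]. Algorithm 2 is related to signed subgraph counts [7]. Moment matching is a classical route to lower bounds [14]. Spectra under limited independence are studied in [2, 15]. Our last correction step follows the idea of [1, 19]. The appendix also borrows from polynomial convolutions [12] and Giambelli identities for point processes [5].

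### 1.3. Outline of the paper

Section 2 describes the tests. Section 3 proves the lower and upper bounds. The appendix constructs the random matrix.

## 2. Change Point Detection Methods

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. For a set $H$ of matrix positions, $X^H=\prod_{e\in H}X_e$.

### 2.2. Multiple change-point detection

Both tests take as input $\rho$, $\kappa$ and a constant $B$ that sets the error level. Neither needs $K$ or $s$.

> **Algorithm 1 ($\kappa\ge2$).** Put $b=\lfloor\kappa/2\rfloor+1$ and $Z_{t,i}=A^{(t+i)}-A^{(t+1-i)}$. Compute
> $$U=\sum_{t=b}^{T-b}\ \sum_{1\le i<j\le b}\langle Z_{t,i},Z_{t,j}\rangle.$$
> Reject stationarity if $U>Bd\sqrt{T\kappa^3}$.

For $\kappa=1$ we need polynomials of higher degree. Expand $\operatorname{tr}Z^{2k}$ in the entries of a symmetric matrix $Z$ with zero diagonal, and reduce it using the rule $Z_e^2=4\rho^2$. Call the resulting multilinear polynomial $f_k$, and put $g_k=f_k-f_k(0)$. Let $k_0=2+\lfloor\log n/\log C_1\rfloor$, where $C_1\ge e$ is the constant in Lemma 3.4.

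> **Algorithm 2 ($\kappa=1$).** For $2\le k\le k_0$ and $p\in\{0,1\}$, compute
> $$U_{k,p}=\sum_{t<T,\ t\equiv p\ (\mathrm{mod}\ 2)}g_k\big(A^{(t+1)}-A^{(t)}\big).$$
> Reject stationarity if $U_{k,p}>\sqrt T(Bd)^k$ for some $k$ and $p$.

Each $U_{k,p}$ can be computed in time $Tn^{O(k)}$.

## 3. Theory

### 3.1. Lower Bound

For a real random $N\times N$ matrix $X$, put
$$M_X(H)=\mathbb EX^H,\qquad W_h(X)=\Big(\sum_{|H|=h}M_X(H)^2\Big)^{1/2}.$$

**Theorem 3.1 (Hidden spike).** *There are absolute constants $c_0,C$ with the following property. For all $N,k\ge1$ there is a random matrix $X\in[-1,1]^{N\times N}$ such that*

1. *$\|X\|\ge c_0N^{1/2+1/(2k)}$ almost surely;*
2. *$W_h(X)=0$ for $1\le h\le 2k+1$;*
3. *$W_h(X)^2\le(CN^{1/k})^h$ for all $h\ge2k+2$.*

The proof is in the appendix. Property 2 defeats statistics of low degree, and property 3 extends the conclusion to all tests.

**Lemma 3.2 (Lower bound for detectability).** *For each $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that, if $s\le c(\varepsilon)\Psi_\kappa(m\vee1)$, every test has $\Pi(\Phi;s)\ge1-\varepsilon$.*

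*Proof.* Put $\bar m=m\vee1$ and $N=\lfloor n/2\rfloor\ge n/3$. Let $X\in[-1,1]^{N\times N}$ be random, with $\|X\|\ge\lambda$ almost surely. Put $\alpha=2s/(\rho\lambda)$. We choose $X$ below so that $\alpha\le1$.

Let $P(X)\in\mathbb S_n$ have entries $\frac\rho2(1+\alpha X_{ij})$ between two fixed disjoint sets of $N$ vertices, and zeros elsewhere. Then $\|P(X)-P(0)\|\ge s$. As the null, take the constant sequence $P(0)$.

For the alternative, divide time into $J=\lfloor T/\kappa\rfloor\ge K+1$ blocks with lengths in $[\kappa,2\kappa)$. Make each even-numbered block *active*, independently, with probability $q=\min(1,\Gamma K/J)$. An active block has mean $P(X)$, with a fresh copy of $X$. All other blocks have mean $P(0)$.

The cushion is at least $\kappa$, and every change has norm at least $s$. If $q=1$, there are $J-1\ge K$ change points. Otherwise the number of active blocks is binomial with mean at least $\Gamma K/3$. For a large $\Gamma=\Gamma(\varepsilon)$, the sequence therefore lies in $\mathbb Y(s)$ with probability at least $1-\varepsilon/2$.

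Let $X'$ be an independent copy of $X$. The chi-square divergence of an active block of length $l$ from the null is
$$\chi_l^2=\mathbb E\prod_e(1+\beta X_eX_e')^l-1,\qquad \beta=\frac{\alpha^2\rho}{2-\rho}\le\alpha^2\rho.$$
The blocks are independent and $Jq^2\le2\Gamma^2m$. So the divergence $\chi^2$ of the whole mixture satisfies
$$1+\chi^2\le\exp\big(2\Gamma^2m\max_l\chi_l^2\big).$$
Every test has risk at least $1-\frac12\sqrt{\chi^2}-\varepsilon/2$. It therefore suffices to show that $\chi_l^2\le Cc(\varepsilon)^4/\bar m$ when $c(\varepsilon)$ is small.

*The case $\kappa\ge2$.* Take $X=uv^\top$ with independent uniform sign vectors, and $\lambda=N$. Then $\alpha\le6s/d\le1$ and $l\beta N\le C\kappa s^2/d\le Cc(\varepsilon)^2\bar m^{-1/2}$. If $S_1,S_2$ are independent sums of $N$ uniform signs, then
$$1+\chi_l^2\le\mathbb Ee^{l\beta S_1S_2}\le\mathbb Ee^{l^2\beta^2NS_1^2/2}\le(1-l^2\beta^2N^2)^{-1/2}.$$
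This gives the required bound.

*The case $\kappa=1$.* Put
$$\Psi=\Psi_1(\bar m),\qquad a_k=\sqrt d\,\bar m^{-1/(4k)},\qquad b_k=\rho n^{1/2+1/(2k)}.$$
Letting $k\to\infty$ shows that $\Psi\le\sqrt d=\lim a_k$. Let $k\ge1$ be the least integer with $a_{k+1}\ge\Psi/2$. Then $b_k\ge\Psi$. Indeed $b_1=d$, and if $k\ge2$ then $a_k<\Psi\le\max(a_k,b_k)$.

Take $X$ from Theorem 3.1 for this $k$, with $\lambda=c_0N^{1/2+1/(2k)}$. Then $\alpha\le Cs/b_k\le1$ and $\beta N^{1/k}\le Cs^2/d$. Since $s\le2c(\varepsilon)a_{k+1}$,
$$\chi_1^2=\sum_{h\ge1}\beta^hW_h(X)^2\le\sum_{h\ge2k+2}\Big(\frac{Cs^2}d\Big)^h\le\frac{2\,(Cc(\varepsilon)^2)^{2k+2}}{\bar m}.\qquad\square$$

### 3.2. Multiple Change Points

**Lemma 3.3.** *Let $\mathfrak g(\mathbf P)\ge\kappa\ge2$ and $\Sigma=\sum_t\|\Delta_t\|_F^2$. Then*
$$\mathbb EU\ge c\kappa^3\Sigma,\qquad \operatorname{Var}U\le C(T\kappa^3d^2+\rho\kappa^5\Sigma).$$
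*Under stationarity, $\mathbb EU=0$.*

*Proof.* For $i<j$, the matrices $Z_{t,i}$ and $Z_{t,j}$ are independent, and $\mathbb EZ_{t,i}=\sum_{|\tau-t|<i}\Delta_\tau$. An index in the sum for $i$ and an index in the sum for $j$ differ by at most $i+j-2\le2b-3<\kappa$. So distinct change points never interact.

Every change point lies in $[2b-2,T-2b+2]$, so no terms are lost at the ends of the sequence. Hence $\mathbb EU=\Sigma\sum_{i<j\le b}(2i-1)$.

Next, $U$ is a linear combination of the products $\langle A^{(r)},A^{(r')}\rangle$ with $0<|r-r'|\le2b$. Its coefficients are at most $Cb$ in absolute value. After the entries are centred, the quadratic part has variance at most $CTb\cdot b^2\cdot n^2\rho^2$.

The linear part is $\sum_r\langle A^{(r)}-P^{(r)},G_r\rangle$, where
$$\|G_r\|_F\le Cb^2\sum_{|\tau-r|\le2b}\|\Delta_\tau\|_F.$$
This sum has at most $C$ nonzero terms. So the linear part has variance at most $C\rho b^5\Sigma$. $\square$

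**Lemma 3.4.** *There is an absolute constant $C_1\ge e$ with the following property. Let $2\le k\le2n$, $Z=A^{(t+1)}-A^{(t)}$ and $\Delta=\Delta_t$. Then*
$$\mathbb Eg_k(Z)=g_k(\Delta)\ge\operatorname{tr}\Delta^{2k}-C_1^k\rho^{2k}n^{k+1},$$
$$\operatorname{Var}g_k(Z)\le C_1^k\Big(d^{2k}+\rho\,(\operatorname{tr}\Delta^{2k})^{2-1/k}\Big).$$

*Proof.* The equality follows from multilinearity. Let $\xi$ be symmetric with zero diagonal and mean $\Delta$, with independent entries $\pm2\rho$ above the diagonal. Put $V=\xi-\Delta$. The usual net argument gives $\mathbb E\|V\|^p\le(C\rho\sqrt n)^p$ for $1\le p\le8n$.

By Jensen's inequality, $f_k(\Delta)=\mathbb E\operatorname{tr}\xi^{2k}\ge\operatorname{tr}\Delta^{2k}$. The norm bound with $\Delta=0$ gives $f_k(0)\le n(C\rho\sqrt n)^{2k}$. This proves the bound on the mean.

For the variance, write
$$h(z)=\operatorname{tr}(\Delta+zV)^{2k}-\mathbb E\operatorname{tr}(\Delta+zV)^{2k}=\sum_{j=1}^{2k}z^jh_j.$$
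For real $z$, this is a convex function of $V$. We use the convex Poincaré inequality: for independent variables in intervals of length $L$, a convex function satisfies $\operatorname{Var}f\le L^2\mathbb E\|\nabla f\|^2$ [6, Chapter 3]. For $|z|\le\rho^{-1/2}$, it gives
$$\mathbb Eh(z)^2\le Ck^2\rho\,\mathbb E\operatorname{tr}(\Delta+zV)^{4k-2}\le C^k\big(\rho\operatorname{tr}\Delta^{4k-2}+d^{2k}\big)=:v.$$
The coefficients of a polynomial of degree $2k$ are at most $C^k$ times its supremum on $[-1,1]$. By duality, this also holds for polynomials with values in $L^2$. Hence $\rho^{-j/2}\|h_j\|_2\le C^k\sqrt v$.

Each $V_e$ takes two values, so we can write $h_j=\sum_{1\le|H|\le j}a_{j,H}V^H$. A multilinear polynomial is determined by its values on a product of two-point sets. Therefore
$$g_k(Z)-g_k(\Delta)=\sum_j\sum_Ha_{j,H}(Z-\Delta)^H.$$
We have $\operatorname{Var}Z_e\le2\rho\le\rho^{-1}\operatorname{Var}V_e$. By orthogonality, the $j$th summand has $L^2$ norm at most $\rho^{-j/2}\|h_j\|_2$. Sum over $j$ and use $\operatorname{tr}\Delta^{4k-2}\le(\operatorname{tr}\Delta^{2k})^{2-1/k}$. $\square$

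**Theorem 3.5 (Detectability result).** *For each $\varepsilon\in(0,1)$ there are positive constants $c(\varepsilon),C(\varepsilon),B(\varepsilon)$ with the following properties. Let $n\ge2$, $0<\rho\le1$ and $(K+1)\kappa\le T$, and put $m=\kappa K^2/T$.*

1. *(Lower bound) If $s\le c(\varepsilon)\Psi_\kappa(m\vee1)$, every test has risk at least $1-\varepsilon$.*
2. *(Upper bound) If $m\ge1$ and $s\ge C(\varepsilon)\Psi_\kappa(m)$, then Algorithm 1 (for $\kappa\ge2$) or Algorithm 2 (for $\kappa=1$), run with $B=B(\varepsilon)$, has risk at most $\varepsilon$.*

*Proof.* Part 1 is Lemma 3.2.

For part 2, Chebyshev's inequality bounds the type I errors of the two algorithms by $C/B^2$ and $2\sum_{k\ge2}(C_1/B^2)^k$, respectively. Fix $B$ so that both are at most $\varepsilon/2$. We may assume $\Psi_\kappa(m)<d$, since otherwise the alternative is empty. Below, $L$ can be made as large as we wish by increasing $C(\varepsilon)$.

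Let $\kappa\ge2$. Then $\Sigma\ge Ks^2\ge L^2d\sqrt{T/\kappa^3}$. By Lemma 3.3, $\mathbb EU$ is at least twice the rejection threshold, and $\operatorname{Var}U/(\mathbb EU)^2\le C(L^{-4}+L^{-2})$. Chebyshev's inequality bounds the type II error.

Let $\kappa=1$. There is $k\in[2,k_0]$ with
$$s\ge L\max\big(\sqrt d\,m^{-1/(4k)},\ \rho n^{1/2+1/(2k)}\big).$$
Indeed, replacing a larger $k$ by $k_0$ does not increase the first term, because $m\ge1$. It increases the second by a factor of at most $n^{1/(2k_0)}\le\sqrt{C_1}$.

By Lemma 3.4, $g_k(\Delta_t)\ge\frac12\operatorname{tr}\Delta_t^{2k}$ at every change point. At all other times both sides vanish. Choose a parity $p$ that contains at least $K/2$ change points. Then
$$\Sigma':=\sum_{t\equiv p}\operatorname{tr}\Delta_t^{2k}\ge\tfrac12Ks^{2k}\ge\tfrac12L^{2k}d^k\sqrt T.$$
So $\mathbb EU_{k,p}\ge\Sigma'/2$ is at least twice the rejection threshold. The summands of $U_{k,p}$ are independent, and therefore
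$$\frac{\operatorname{Var}U_{k,p}}{\Sigma'^2}\le C_1^k\Big(\frac{Td^{2k}}{\Sigma'^2}+\frac\rho{\Sigma'^{1/k}}\Big)\le C_1^k\Big(\frac4{L^{4k}}+\frac2{L^2n}\Big).$$
Since $C_1^k\le C_1^2n$, Chebyshev's inequality completes the proof. $\square$

*Remark 3.6.* Pooling reveals that changes exist, but not where they are. Take $q=1/2$ in the proof of Lemma 3.2, and let $s\le c(\varepsilon)\min\{d,\sqrt{d/\kappa}\}$. The blocks are independent, and an active block is within total variation distance $\varepsilon$ of an inactive one. Every procedure then misclassifies each even-numbered block with probability at least $(1-\varepsilon)/2$, however large $T$ is.

## Appendix A. Proof of Theorem 3.1

View the matrix positions as edges of $K_{N,N}$. Call $H$ *even* if all its degrees are even. An even graph is an edge-disjoint union of cycles. Listing their vertices and marking where each cycle ends shows that there are at most $(4N)^h$ even graphs with $h$ edges.

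For $k=1$, take $X=uv^\top$ with independent uniform sign vectors. Then $M_X$ is the indicator of the even graphs, and the theorem follows. If $R:=N^{1/k}$ is smaller than a constant $C_0$, take independent uniform signs, for which $\|X\|\ge\sqrt N$.

From now on, $k\ge2$ and $R\ge C_0$. We choose small absolute constants $\omega,\delta$, and then a large $C_0$. The constants $C$ do not depend on these three choices. Put $\theta=\delta R$. We may assume that $\theta\ge1$, that $k\le\log N$, and that $N\geq C_0^k$ is large.

The matrix $X$ will be a sum of three independent parts: a deformed bulk, a spike, and a small correction.

### A.1. Correcting small moments

Extend the notation $W_h$ to arbitrary functions $M$ of $H$. Independent sums correspond to the convolution $(M*M')(H)=\sum_{F\subset H}M(F)M'(H\setminus F)$. Its unit $I$ is the indicator of $H=\emptyset$. By Cauchy–Schwarz,
$$W_h(M*M')\le\sum_i\binom hi^{1/2}W_i(M)W_{h-i}(M').\tag{A.1}$$
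So $|M|_k:=\sum_{h\le2k}W_h(M)$ satisfies $|M*M'|_k\le2^k|M|_k|M'|_k$.

**Lemma A.1.** *Suppose that $M(\emptyset)=1$ and $|M-I|_k\le100^{-k}$. There is a random sign matrix $X_3$ with $\|X_3\|\le C\sqrt N$ and $W_h(X_3)\le2$ for all $h$, such that $M*M_{X_3}=I$ on all $H$ with $|H|\le2k$.*

*Proof.* The Neumann series gives an inverse $M'$ of $M$ on $|H|\le2k$, with $|M'-I|_k\le2\cdot100^{-k}$. Under the uniform measure on sign matrices, the set $\mathcal B=\{\|X\|\le C\sqrt N\}$ has complement of measure at most $e^{-N}\le100^{-2k}$.

Let $f=\sum\hat f(H)X^H$ have degree at most $2k$. Bonami's inequality $\|f\|_4\le3^k\|f\|_2$ [18] and Hölder's inequality give $\|f\|_2\le9^k\|f\|_1$. Hence $\|f\|_2\le2\cdot9^k\|f1_{\mathcal B}\|_1$, and
$$\Big|\sum_H\hat f(H)M'(H)-\mathbb Ef1_{\mathcal B}\Big|\le3\cdot100^{-k}\|f\|_2\le\|f1_{\mathcal B}\|_1.$$
By the Hahn–Banach theorem, the linear functional on the left equals $\mathbb Efg1_{\mathcal B}$ for some $|g|\le1$. Let $X_3$ have density $(1+g)1_{\mathcal B}$. Parseval's identity gives $W_h(X_3)\le2$. $\square$

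### A.2. Unitarily invariant matrices

For a complex random matrix $Y$, define the power series
$$F_Y(\mathbf z,\mathbf w)=\mathbb E\exp\sum_e\big(z_eY_e+w_e\overline{Y_e}-z_ew_e\big).$$
Give polynomials the Fock norm, in which the monomials $\mathbf z^\alpha\mathbf w^\beta$ are orthogonal with squared norm $\alpha!\beta!$. The moment $M_{2\operatorname{Re}Y}(H)$ is a sum of $2^{|H|}$ multilinear coefficients of $F_Y$. Thus
$$W_h(2\operatorname{Re}Y)\le2^{h/2}\,\|\text{degree-}h\text{ part of }F_Y\|.\tag{A.2}$$

Let $\mu$ be a partition with at most $N$ rows. Write $s_\mu$ for its Schur polynomial and $\mathsf h_\mu$ for the product of its hook lengths. Put
$$(N)_\mu=\prod_{(i,j)\in\mu}(N+j-i),\qquad D_\mu(N)=s_\mu(1^N)=(N)_\mu/\mathsf h_\mu.$$
We use the following form of the Cauchy decomposition [10, 16]. Under $\mathbf z\mapsto U\mathbf zV$, with $U,V$ unitary, the polynomials in $\mathbf z$ split into inequivalent irreducible spaces indexed by $\mu$. These have dimensions $D_\mu(N)^2$ and reproducing kernels $s_\mu(\mathbf z\mathbf w^*)/\mathsf h_\mu$.

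Put $e_\mu=s_\mu(\mathbf z\mathbf w^\top)/(N)_\mu$. In the basis of normalized monomials, its coefficient matrix is $D_\mu(N)^{-1}$ times an orthogonal projection of rank $D_\mu(N)^2$. Hence
$$\|e_\mu\|=1,\qquad\text{every coefficient of }e_\mu\text{ has modulus at most }1/D_\mu(N).\tag{A.3}$$

Let $\ell_r(z)$ be $(-1)^r$ times the $r$th standard Laguerre polynomial, evaluated at $Nz$. Thus
$$\sum_r\ell_r(z)\frac{t^r}{r!}=e^{-t}\sum_r\frac{(Nzt)^r}{r!^2},\qquad Nz\,\ell_r=(r+1)\ell_{r+1}+(2r+1)\ell_r+r\ell_{r-1}.$$
The operator $\mathcal Df=N^{-2}(zf')'$ multiplies this generating function by $t/N$. Put $\tilde\ell_r=(1-\theta\mathcal D)^{-1}\ell_r$. For $x\in[0,\infty)^N$, define the symmetric polynomials
$$L_\mu(x)=\frac{\det[\ell_{\mu_i+N-i}(x_j)]}{\det[\ell_{N-i}(x_j)]},\qquad\tilde L_\mu(x)=\frac{\det[\tilde\ell_{\mu_i+N-i}(x_j)]}{\det[\tilde\ell_{N-i}(x_j)]}.$$
The two denominators are equal, by triangularity.

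Let $U,V$ be Haar unitary matrices and $u,v$ standard complex Gaussian vectors, all independent. Put
$$Y_x=U\operatorname{diag}(\sqrt{Nx_i})\,V,\qquad S=\sqrt{\theta/N}\,uv^\top.$$

**Lemma A.2.** *We have $F_{Y_x}=\sum_\mu L_\mu(x)e_\mu$ and $F_{Y_x+S}=\sum_\mu\tilde L_\mu(x)e_\mu$. Also $W_h(2\operatorname{Re}S)\le(4\theta)^{h/2}$ for $h\le2k$.*

*Proof.* Let $t_1,\dots,t_N$ be the eigenvalues of $\mathbf z\mathbf w^\top$. Schur orthogonality gives
$$F_{Y_x}=e^{-\sum t_i}\sum_\mu\frac{s_\mu(Nx)s_\mu(t)}{(N)_\mu^2}.$$
Expand $\det[\sum_r\ell_r(x_j)t_i^r/r!]$ by the Cauchy–Binet formula, once for each side of the generating identity. Dividing by the two Vandermonde determinants gives the first formula.

Gaussian integration shows that adding $S$ multiplies $F$ by $\prod_i(1-\theta t_i/N)^{-1}$. This replaces $\ell_r$ by $\tilde\ell_r$ in the determinant, and gives the second formula.

Finally, the multiplier equals $\sum_r(\theta/N)^r(N)_{(r)}e_{(r)}$. It has the same multilinear coefficients as $F_S$, so the argument for (A.2) gives the last claim. $\square$

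Let $p_x$ be the polynomial with roots $x_i$ and the same leading coefficient as $\ell_N$. Define $B_x(a,b)$, for $a\ge0$ and $0\le b<N$, by
$$\ell_{N+a}\equiv\sum_bB_x(a,b)\,\ell_{N-1-b}\pmod{p_x}.$$
Define $\tilde B_x$ in the same way, using $\tilde\ell$.

Let $a_i=\mu_i-i$ and $b_i=\mu_i'-i$, for $i\le\nu$, be the Frobenius coordinates of $\mu$. Note that $\nu^2\le|\mu|$. The set $\{\mu_i+N-i\}$ is obtained from $\{0,\dots,N-1\}$ by removing the $N-1-b_i$ and inserting the $N+a_i$. Row reduction therefore gives
$$L_\mu(x)=\pm\det[B_x(a_i,b_j)]_{i,j\le\nu},\qquad\tilde L_\mu(x)=\pm\det[\tilde B_x(a_i,b_j)]_{i,j\le\nu},\tag{A.4}$$
with a common sign depending only on $\mu$.

The zeros of $\ell_1,\dots,\ell_N$ lie in $[0,4]$. For $|z|\ge20$, induction on the recurrence gives
$$\frac{|z|}2\le\Big|\frac{\ell_r}{\ell_{r-1}}\Big|\le\frac{2N|z|}r\quad(1\le r\le N),\qquad\Big|\frac{\ell_{N+a}}{\ell_N}\Big|\le(2|z|)^a.\tag{A.5}$$

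**Lemma A.3.** *Let $\tau\ge20$.*

1. *Suppose that $g$ is holomorphic and $|g/\ell_N|\le\Lambda$ on $|z|\ge\tau$. Then the polynomial part of $g$ is $\sum_rg_r\ell_{N-r}$, with $|g_r|\le\Lambda(C\tau)^r$.*
2. *If $\Lambda^{-1}\le|p_x/\ell_N|\le\Lambda$ on $|z|\ge\tau$, then $|B_x(a,b)|\le\Lambda^2(C\tau)^{a+b+1}$.*

*Proof.* The coefficient $g_0$ is the value of $g/\ell_N$ at infinity, so $|g_0|\le\Lambda$. By (A.5), $|(g-g_0\ell_N)/\ell_{N-1}|\le4\tau\Lambda$ on $|z|=\tau$. The maximum principle extends this to $|z|\geq\tau$. Iterating gives
$$|g_r|\le\Lambda(4\tau)^r\frac{N^r(N-r)!}{N!}\le\Lambda(4e\tau)^r.$$

For part 2, let $f$ be the remainder of $\ell_{N+a}$ modulo $p_x$. Then $f/p_x$ consists of the negative powers in the Laurent series of $\ell_{N+a}/p_x$. By (A.5) and Cauchy's estimates, $|f/p_x|\le\Lambda(2\tau)^a$ on $|z|\ge2\tau$. Apply part 1 to $f$. $\square$

### A.3. Deforming the spectrum

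Write $\sigma_j(x)=\sum_ix_i^j$, and let $y^0$ be the vector of zeros of $\ell_N$. For $x\in[0,10]^N$ and $|z|>10$,
$$\log(p_x/\ell_N)=-\sum_{j\ge1}\frac{\sigma_j(x)-\sigma_j(y^0)}{jz^j}.\tag{A.6}$$
The $y_i^0$ are the eigenvalues of the tridiagonal matrix given by the recurrence. Summing the diagonal of its $j$th power gives, for $j\le N$,
$$\sigma_j(y^0)=\frac N{j+1}\binom{2j}j+O(C^j).\tag{A.7}$$
The leading term is $N$ times the $j$th moment of the Marchenko–Pastur law $\pi$ on $[0,4]$.

Let $G$ have independent standard complex Gaussian entries, and let $y$ be the spectrum of $G^*G/N$. Its density is proportional to $\det[\ell_{N-i}(y_j)]^2\prod_je^{-Ny_j}$. By Andréief's identity, the $L_\mu(y)$ are orthonormal.

**Lemma A.4.** *For a suitable $C$, the event*
$$\Omega=\Big\{y\in[0,9]^N,\ \ |\sigma_j(y)-\sigma_j(y^0)|\le\sqrt k\,C^j\text{ for all }j\ge1\Big\}$$
*has probability at least $1-10^{-6k}$.*

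*Proof.* By (A.4) and orthonormality, $\mathbb E|B_y(0,b)|\le1$. Also $\mathbb P(\|G\|>3\sqrt N)\le e^{-cN}$. So the set
$$\mathcal A=\Big\{G:\ \|G\|\le3\sqrt N,\ \ \sum_b2^{-b-1}|B_y(0,b)|\le2\Big\}$$
has probability at least $1/4$. On $\mathcal A$, (A.5) gives $|p_y/\ell_N-1|\le2/5$ for $|z|\ge20$. Then (A.6) gives $|\sigma_j(y)-\sigma_j(y^0)|\le j20^j$.

By Gaussian isoperimetry, $G$ is within Frobenius distance $C\sqrt k$ of $\mathcal A$, except with probability $\frac12 10^{-6k}$. On the convex set $\{\|G\|\le3\sqrt N\}$, the map $G\mapsto\sigma_j(y)$ is $2j3^{2j-1}$-Lipschitz. These facts prove the lemma. $\square$

On $\Omega$, (A.6) and Lemma A.3 give
$$|\log(p_y/\ell_N)|\le\sqrt k\quad(|z|\ge C),\qquad|B_y(a,b)|\le e^{2\sqrt k}C^{a+b+1}.\tag{A.8}$$
We now move this spectrum so that it cancels the spike.

**Lemma A.5.** *For $y\in\Omega$ there is $x\in[0,10]^N$, depending measurably on $y$, such that*
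$$|\tilde L_\mu(x)-L_\mu(y)|\le(C\delta)^k\quad\text{for }|\mu|\le k,\tag{A.9}$$
$$|L_\mu(x)|\le C^{k+|\mu|}D_\mu(N)^{1/k}\quad\text{for all }\mu.\tag{A.10}$$

*Proof.* **Step 1: choice of $x$.** Let $f$ have degree at most $N$ and all its roots in $[0,9]$. By Rolle's theorem, $zf'$ and $\mathcal Df$ have the same property, unless they vanish. Taking logarithmic derivatives gives $|\mathcal Df|\le4|f|/|z|$ for $|z|\ge18$.

Hence $\hat p=(1-\theta\mathcal D)^{-1}p_y$ satisfies $|\hat p/p_y-1|\le2/7$ on $|z|\ge18\theta$. It follows that
$$\log(\hat p/p_y)=-\sum_j\frac{\zeta_j}{jz^j},\qquad|\zeta_j|\le j(18\theta)^j.$$
We solve the equations $\sigma_j(x)=\sigma_j(y)+\zeta_j$, for $j\le k$. Take $x_i=y_i(1+Q(y_i))$, where $Q$ is a real polynomial of degree less than $k$. Consider the map
$$Q\longmapsto\Big(\frac{\sigma_j(x)-\sigma_j(y)}{jN}\Big)_{j\le k}.$$
Its derivative at zero is the matrix $(\sigma_{i+j}(y)/N)_{0\le i<k,\,1\le j\le k}$. By (A.7), this is within $C^k/N$ of the Gram matrix of $1,z,\dots,z^{k-1}$ in $L^2(z\,d\pi)$.

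That Gram matrix has least eigenvalue at least $C^{-k}$. Indeed, $\pi$ has density bounded below on $[1,2]$, and the coefficients of $Q$ are at most $C^k\|Q\|_{L^2[1,2]}$. Since $N\ge C_0^k$, the derivative has an inverse of norm at most $C^k$.

On the ball of coefficient vectors of radius $10^{-2k}$, we have $x\in[0,10]^N$, and the second derivative of the map is at most $C^k$. By the contraction principle, the image contains a ball of radius $C^{-k}$ about zero, on which there is a continuous inverse. Our target has norm at most $(C\theta)^k/N=(C\delta)^k$, so it lies in this ball.

For this $x$, the series $p_x/p_y$ and $\hat p/p_y$ agree up to and including the term $z^{-k}$. Consequently
$$\deg\big((1-\theta\mathcal D)p_x-p_y\big)<N-k,\tag{A.11}$$
and the coefficient of $z^{-j}$ in $p_x/p_y$ is at most $2(18\theta)^j$ in absolute value, for $j\le k$.

**Step 2: proof of (A.9).** Fix $a<k$, and put
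$$f=\sum_bB_y(a,b)\ell_{N-1-b},\qquad\tilde f=\sum_b\tilde B_x(a,b)\ell_{N-1-b}.$$
Apply $1-\theta\mathcal D$ to the definition of $\tilde B_x$. This gives $\ell_{N+a}-\tilde f=(1-\theta\mathcal D)(qp_x)$ for a polynomial $q$ of degree $a$. By the product rule and (A.11),
$$\frac{\ell_{N+a}-\tilde f}{p_y}=q-\mathcal E+O(z^{a-k-1}),\qquad\mathcal E=\frac\theta N\,\frac{p_x}{p_y}\Big(\frac{(zq')'}N+2q'\,\frac{zp_x'}{Np_x}\Big).\tag{A.12}$$

For a Laurent series $F$, let $[F]$ be the sum of the moduli of the coefficients of $z^{a-k},\dots,z^a$. The coefficient of $z^{-j}$ in $zp_x'/(Np_x)$ is at most $10^j$. So the bracket in $\mathcal E$ has degree at most $a-1$, and its seminorm is at most $C^k[q]$. Only the terms $z^{-j}$ of $p_x/p_y$ with $j\le k-1$ contribute to $[\mathcal E]$. Therefore
$$[\mathcal E]\le C^k\frac{\theta^k}N[q]=(C\delta)^k[q].$$
By (A.5) and (A.8), $[\ell_{N+a}/p_y]\le C^k$. Comparing nonnegative powers in (A.12) gives $[q]\le2C^k$. Comparing negative powers then gives $[(\tilde f-f)/p_y]\le(C\delta)^k$.

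Let $F$ be the part of $(\tilde f-f)/p_y$ with powers $z^{a-k},\dots,z^{-1}$. Then $Fp_y=\tilde f-f+O(z^{N+a-k-1})$. Apply Lemma A.3(1) to $Fp_y$, using (A.8). We obtain
$$|\tilde B_x(a,b)-B_y(a,b)|\le(C\delta)^k\qquad(a+b+1\le k).$$
For $|\mu|\le k$, this covers all the entries in (A.4). Since $\nu\le\sqrt k$, expanding the determinants and using (A.8) bounds their difference by
$$\nu\cdot\nu!\,(2e^{2\sqrt k})^\nu C^k(C\delta)^k\le(C\delta)^k.$$

**Step 3: proof of (A.10).** Put $r=a+b+1$ and $\tau=(1+N/r)^{1/k}$, so that $(R/\tau)^k\le r$. In (A.6), use $\Omega$ and the bound on $\zeta_j$ for $j\le k$. For $j>k$, use the trivial bound $N10^j$. For $|z|\ge C\tau$, this gives
$$|\log(p_x/\ell_N)|\le\sqrt k+\sum_{j\le k}2^{-j}(R/\tau)^j+N\tau^{-k}\le\sqrt k+1+2r.$$
With $\psi(r)=r\log(1+N/r)$, Lemma A.3(2) yields
$$|B_x(a,b)|\le e^{2\sqrt k}C^re^{\psi(r)/k}.$$
The function $\psi$ is concave and vanishes at zero. Hence
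$$\psi(r)\le\psi(a+\tfrac12)+\psi(b+\tfrac12)\le2\psi(r/2)\le\psi(r)+r\log2.$$
Let $r_i=a_i+b_i+1$, so that $\sum r_i=|\mu|$. Expand (A.4), and use $\nu!\le e^{|\mu|}$ and $2\nu\sqrt k\le|\mu|+k$. We obtain
$$|L_\mu(x)|\le C^{k+|\mu|}\exp\Big(\frac1k\sum_i\psi(r_i)\Big).$$

It remains to compare this with $D_\mu(N)$. The boxes in the $i$th principal hook have hook lengths at most $r_i$. Their factors in $(N)_\mu$ are $r_i$ consecutive positive integers, of which the largest is $N+a_i\ge\max(N,r_i)$. Thus
$$D_\mu(N)\ge\prod_i\Big(\frac{\max(N,r_i)}{er_i}\Big)^{r_i}\ge(2e)^{-|\mu|}\exp\sum_i\psi(r_i).\qquad\square$$

Draw $y$ conditionally on $\Omega$, and put $Y=Y_x$. Then $\|Y\|\le\sqrt{10N}$. By orthonormality, $|\mathbb E(L_\mu(y)\mid\Omega)|\le2\cdot10^{-3k}$ for $\mu\ne\emptyset$. There are at most $2^k$ nonempty partitions with $|\mu|\le k$. So (A.2), Lemma A.2 and (A.9) give, for small $\delta$ and any $\omega\le1$,
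$$\big|M_{2\omega\operatorname{Re}(Y+S)}-I\big|_k\le4^k\big((C\delta)^k+2\cdot10^{-3k}\big)\le\tfrac12100^{-k}.\tag{A.13}$$

### A.4. Making the entries bounded

Truncating $Y$ would disturb its moments too much. We instead apply, entry by entry, the function
$$\phi(t)=\sum_{j=1}^3c_je^{j^2\omega^2}\sin(j\omega t),\qquad(c_1,c_2,c_3)=\Big(\frac32,-\frac3{10},\frac1{30}\Big).$$
For small $\omega$, it is odd, $1$-Lipschitz and bounded by $2$. Put $\varphi_r=\sum_jc_j\operatorname{Im}\big((\mathrm ij\omega)^r\big)$. Then $\varphi_1=\omega$ and $|\varphi_r|\le(6\omega)^r$. Moreover, $\varphi_r=0$ if $r$ is even or $r\in\{3,5\}$.

**Lemma A.6.** *For a small absolute $\omega$, the matrix $Z=\phi(2\operatorname{Re}Y)$ satisfies*
$$W_h(Z)\le C^kR^{h/2}\quad\text{for all }h,\tag{A.14}$$
$$W_h(M_Z-M_{2\omega\operatorname{Re}Y})\le C^kR^{h/2-k}N^{-1/2}\quad\text{for }h\le2k.\tag{A.15}$$

*Proof.* For a polynomial $f=\sum f_{\alpha\beta}\mathbf z^\alpha\mathbf w^\beta$, put
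$$(\mathcal Tf)(H)=\sum_{\operatorname{supp}(\alpha+\beta)=H}f_{\alpha\beta}\prod_{e\in H}\varphi_{\alpha_e+\beta_e}.$$
Write the sines as exponentials and evaluate the entire function $F_Y$ at $\mathbf z=\mathbf w$ purely imaginary. This gives
$$M_Z=\sum_\mu\mathbb EL_\mu(x)\,\mathcal Te_\mu.$$

In each monomial of $e_\mu$, the arrays $\alpha$ and $\beta$ have equal row sums and equal column sums. So $\mathcal Te_\mu$ is supported on even graphs. It suffices to consider $h=2g\ge2$. The terms with $|\mu|=g$ give exactly the moments of $2\omega\operatorname{Re}Y$. All other nonzero terms have $|\mu|\ge g+3$, because $\varphi_3=\varphi_5=0$.

For a given $H$, the sum defining $\mathcal Te_\mu(H)$ has at most $C^{|\mu|}$ terms. Cauchy–Schwarz, (A.3) and the count of even graphs therefore give
$$W_{2g}(\mathcal Te_\mu)\le(C\omega)^{2|\mu|}\min\{1,N^g/D_\mu(N)\}\le(C\omega)^{2|\mu|}\big(N^g/D_\mu(N)\big)^{1/k}.$$
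Multiply by (A.10) and sum over $\mu$. There are at most $2^j$ partitions of $j$, so the sum converges for small $\omega$. This proves (A.14).

Now let $g\le k$. An even graph with $2g$ edges meets at most $g$ rows and $g$ columns. The restriction of $e_\mu$ to a $g\times g$ submatrix has norm $D_\mu(g)/D_\mu(N)$, which is zero if $\mu$ has more than $g$ rows. Summing squares over these submatrices gives
$$W_{2g}(\mathcal Te_\mu)\le(C\omega)^{2|\mu|}\binom Ng\frac{D_\mu(g)}{D_\mu(N)}.$$
We have $D_\mu(g)^{1/k}\le k^{|\mu|/k}\le2^{|\mu|}$. If $|\mu|\ge g+3$, keep only the factors from a subdiagram with $g+3$ boxes to obtain
$$\frac{D_\mu(g)}{D_\mu(N)}=\prod_{(i,j)\in\mu}\frac{g+j-i}{N+j-i}\le\Big(\frac{4g}N\Big)^{g+3}.$$
Together with (A.10), these estimates bound the left side of (A.15) by
$$C^k\Big(\frac{eN}g\Big)^g\Big(\frac{4g}N\Big)^{(g+3)(1-1/k)}\le C^kN^{g/k-1}N^{-(2-3/k)}.$$
Since $k\ge2$, this proves (A.15). $\square$

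### A.5. Completion of the proof

Combine (A.1), (A.13), (A.15) and the last bound of Lemma A.2. We obtain
$$\big|M_{Z+2\omega\operatorname{Re}S}-I\big|_k\le\tfrac12100^{-k}+C^kN^{-1/2}.\tag{A.16}$$

**Conditioning.** Let $X_1$ be $Z$ conditioned on $\|Z\|\le C\sqrt N$. This event fails with probability at most $e^{-N}$. To see this, fix real unit vectors $a,b$. The quantity $a^\top Zb$ is an odd, $C\sqrt N$-Lipschitz function of the Haar matrix $U$. A centred $L$-Lipschitz function of $U$ has tails at most $2e^{-cNt^2/L^2}$ [17, Chapter 5]. A net argument gives the claim.

Independently, let $X_2$ be $2\omega\operatorname{Re}S$ conditioned on
$$\max_i\big(|u_i|^2\vee|v_i|^2\big)\le N^{1/4},\qquad\|u\|^2\vee\|v\|^2\le2N,\qquad\|\operatorname{Re}(uv^\top)\|\ge N/4.$$
Gaussian tail bounds show that this fails with probability at most $2Ne^{-N^{1/4}}+e^{-cN}$. Since $\theta\le\sqrt N$, the entries of $X_2$ lie in $[-1,1]$. Also $\|X_2\|\ge\frac12\omega\sqrt{\delta RN}$.

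By Cauchy–Schwarz, the two conditionings change the left side of (A.16) by at most $N^{Ck}e^{-cN^{1/4}}$. This is at most $1/N$, because $k\le\log N$. Since $N\ge C_0^k$, we conclude that
$$|M_{X_1+X_2}-I|_k\le100^{-k}.$$

**Moments of high degree.** Let $\xi$ be an independent matrix of uniform signs, and put $\eta=1/(2\sqrt R)$. Then
$$\sum_h\eta^{2h}W_h(Z)^2=\mathbb E_\xi\Big(\mathbb E_Z\prod_e(1+\eta\xi_eZ_e)\Big)^2.$$
By (A.14), the left side is at most $C^k$. The product on the right is nonnegative, so conditioning increases the right side by a factor of at most $4$. Hence $W_h(X_1)\le C^k(2\sqrt R)^h$.

For an independent copy $X_2'$ of $X_2$,
$$W_h(X_2)^2\le\frac1{h!}\sum_{e_1,\dots,e_h}\big(\mathbb E(X_2)_{e_1}\cdots(X_2)_{e_h}\big)^2\le\frac{\mathbb E|\langle X_2,X_2'\rangle|^h}{h!}.$$
The inner product is $\omega^2\theta/N$ times a sum of four terms of the form $(u^\top u')(v^\top v')$, with some vectors conjugated. Remove the conditioning on $(u',v')$, at the cost of a factor $2$. Given $(u,v)$, each term is then a product of two independent complex Gaussians with variances at most $2N$. Its $h$th absolute moment is at most $(2N)^hh!$. Thus $W_h(X_2)^2\le2(8\omega^2\theta)^h\le2R^h$.

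**The matrix.** Apply Lemma A.1 to $M_{X_1+X_2}$, and take the resulting $X_3$ independent of $X_1,X_2$. With an independent uniform sign $\epsilon$, put
$$X=\frac\epsilon4(X_1+X_2+X_3).$$
Its entries lie in $[-1,1]$. For large $C_0$,
$$\|X\|\ge\tfrac18\omega\sqrt{\delta RN}-C\sqrt N\ge c_0\sqrt{RN},$$
which is property 1. Lemma A.1 removes the moments of degrees $1,\dots,2k$, and the sign $\epsilon$ removes those of degree $2k+1$. This is property 2. Finally, (A.1) gives $W_h(X)\le C^{k+h}R^{h/2}$, which is property 3 when $h\ge2k+2$. $\square$
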